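\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Sm}{S_{\max}}
\newcommand{\Am}{A_{\max}}

\title{A Short Regret Analysis of Fully Online Learning in Stochastic Games with Unknown Independent Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$-player average-reward stochastic games in which every player controls a private Markov chain with an unknown kernel and interacts with the others only through rewards. Etesami (2026a) showed that a decentralized mirror-descent algorithm, updated after every sample, has average regret $\widetilde{\mathcal O}(T^{-1/2})$ with high probability. We give a short, self-contained proof of this theorem for the same algorithm under the same assumptions. The original proof couples the trajectory to frozen-policy chains over cover blocks and over delay windows. We replace these couplings by two one-step calculations: a drift inequality for the worst-case hitting time, which holds however fast the policies change, and a Poisson equation, which writes the sampling error as a martingale difference plus a nearly telescoping term. The resulting bound has explicit constants and is somewhat stronger than the original. It holds for every horizon and has no transient term. The same lemmas also give last-iterate convergence to a stationary $\epsilon$-Nash equilibrium under variational stability.
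\end{abstract}

\section{Introduction}

A player who learns in a stochastic game \citep{shapley} is judged by the long-run payoff of its policy, but observes only one trajectory, along which all policies keep changing. The usual remedy is to hold the policies fixed during long episodes. This requires the players to agree on when an episode ends. Without such agreement, the analysis must explain why samples from a process that is never stationary still reveal stationary payoffs.

This paper concerns games with \emph{independent chains}, where each player moves its own state and the rewards depend arbitrarily on all states and actions. For these games, \citet{E26} gave an algorithm with no episodes, no communication and no knowledge of the kernels. The main theorem of that work bounds the average regret by $\widetilde{\mathcal O}(T^{-1/2})$, with a constant polynomial in the number of players and in the parameters of the individual chains.

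Any proof of this theorem has two tasks. It must show that each player visits its state--action pairs often enough to learn its kernel. It must also show that the one-sample payoff estimates are accurate on average. The original proof handles both by comparing the trajectory with an auxiliary one whose policies are frozen. For the first task it couples the two on blocks whose length is about the cover time, which forces a lower bound on $T$. For the second it couples them on sliding windows, separates the windows that contain a confidence update, applies Freedman's inequality along residue classes, and bounds the drifts of the iterate, the importance weight and the gradient across a window.

Our aim is to show that neither comparison is needed. The largest expected time to reach a given state decreases in expectation by at least one per step, \emph{whichever action is played}. Visit counts therefore grow linearly whether or not the policies move slowly. As for the estimates, the regret contains only one sampling error per local state--action pair. A Poisson equation reduces it to a martingale and to the total distance traveled by the iterates, and confidence updates simply add to that distance.

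\subsection{Related Work}

Games with independent state processes were studied by \citet{altman}. \citet{E22} developed episodic learning over occupancy measures for known kernels, and \citet{qin} treated unknown kernels. The algorithm and the two theorems considered here are due to \citet{E26}, whose proofs are the only earlier ones we know. Frozen-policy coupling is also used for Markov $\alpha$-potential games in \citet{E26b}.

Our proof shares its routine steps with \citet{E26}. These are the projection estimates of online gradient descent \citep{zinkevich}, confidence sets updated when a count doubles \citep{jaksch}, and the perturbation bound for stationary distributions under uniform contraction \citep{evendar}. We reprove each of them.

The two tools that replace the couplings are classical. \citet[Proposition~2]{burnetas} showed that in an ergodic MDP every state is visited linearly often under any policy. Our Lemma~\ref{lem:visits} is a version with an explicit rate, derived from the Bellman equation for stochastic shortest paths \citep{bertsekas}. The treatment of iterate-dependent Markov noise by a Poisson equation goes back to \citet{metivier} and \citet{benveniste}. \citet{glynn} used this equation to obtain a Hoeffding inequality for Markov chains, and \citet{singh} used it for high-probability bounds on online Q-learning. \citet{haque} point out that it gives cleaner proofs and fewer logarithms than mixing-time arguments. What is new here is the reduction of the regret theorem to these two tools, with no loss in any parameter.

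\subsection{Contributions}

\begin{itemize}
\item We prove the regret theorem of \citet{E26} from four short lemmas (Theorem~\ref{thm:regret} and Corollary~\ref{cor:original}). The proof uses no auxiliary trajectory, blocks, delay or burn-in period. Beyond elementary facts about finite Markov chains and projections, it quotes only the Azuma--Hoeffding inequality.
\item We remove the condition $T\ge256\Sm^3\Am H^4/\delta^4$ and the term of order $1/T$ from the original statement. In the term that grows with $n$, the factor $\Sm^{3/2}\Am^{1/2}\log^2(nT^3/\gamma)$ improves to $\Sm\log^2(2n)$.
\item We recover the last-iterate theorem of \citet{E26} from the same lemmas (Theorem~\ref{thm:last}), without dyadic epochs or an excursion argument.
\end{itemize}

\subsection{Organization}

Sections~\ref{sec:model}--\ref{sec:alg} recall the game, its occupancy formulation and the algorithm. Section~\ref{sec:finite} proves the regret bound, Section~\ref{sec:last} proves last-iterate convergence, and Section~\ref{sec:end} concludes. The four lemmas are proved in Appendix~\ref{app}.

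\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $x\lesssim y$ if $x\le cy$ for a universal constant $c$. The span of a function on a finite set is $\spn(v)=\max v-\min v$. The total variation distance $\|p-p'\|_{\rm TV}=\frac12\|p-p'\|_1$ between probability vectors is subadditive over product measures and satisfies $|\langle p-p',v\rangle|\le\|p-p'\|_{\rm TV}\spn(v)$. A kernel $P$ and a policy $\pi$ act on functions by
\[
(Pv)(s,a)=\sum_{s'}P(s'\mid s,a)v(s'),\qquad (\pi f)(s)=\sum_a\pi(a\mid s)f(s,a),
\]
and $P^\pi=\pi P$ is the induced transition matrix on states.

\section{Problem Formulation}\label{sec:model}

Player $i\in[n]$ has a finite state set $\mathcal S_i$, a finite action set $\mathcal A_i$ and a kernel $P_i$ that it does not know. Put $\mathcal X_i=\mathcal S_i\times\mathcal A_i$, $\mathcal S=\prod_i\mathcal S_i$, $\mathcal X=\prod_i\mathcal X_i$, $\Sm=\max_i|\mathcal S_i|$ and $\Am=\max_i|\mathcal A_i|$. The reward $r_i:\mathcal X\to[0,1]$ is arbitrary. Play starts from a fixed state $S^0$. At time $t$, player $i$ sees $S_i^t$, draws $A_i^t$ using private randomness, and receives $r_i(X^t)$, where $X_j^t=(S_j^t,A_j^t)$. A stationary policy $\pi_i$ assigns a distribution $\pi_i(\cdot\mid s_i)$ on $\mathcal A_i$ to each local state.

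\begin{assumption}\label{as:indep}
The joint kernel is $P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_i,a_i)$.
\end{assumption}

\begin{assumption}\label{as:erg}
There is $\kappa\in(0,1]$ such that, for all $i$ and all stationary $\pi_i$, the matrix $P_i^{\pi_i}$ is ergodic (irreducible and aperiodic) and $\|(\nu-\nu')P_i^{\pi_i}\|_1\le(1-\kappa)\|\nu-\nu'\|_1$ for all distributions $\nu,\nu'$ on $\mathcal S_i$.
\end{assumption}

The payoff $V_i(\pi)$ of a stationary profile $\pi$ is the limit of $\frac1T\sum_{t<T}\E[r_i(X^t)]$. The profile is a stationary $\epsilon$-Nash equilibrium ($\epsilon$-NE) if no player can gain more than $\epsilon$ by switching to another stationary policy.

\section{Preliminaries on Occupancy Measures and Local Hitting Times}\label{sec:prelim}

\subsection{Occupancy Measures and the Dual Formulation}

An \emph{occupancy measure} of player $i$ is a distribution $q_i$ on $\mathcal S_i\times\mathcal A_i\times\mathcal S_i$ whose first and third marginals coincide. We denote this common marginal by $\nu_i$ and the marginal on $\mathcal X_i$ by $\rho_i$. Hats and superscripts on $q_i$ carry over to $\nu_i$ and $\rho_i$. For a kernel $P'$, let $\Delta_i(P')$ be the set of occupancy measures with $q_i(y,s')=\rho_i(y)P'(s'\mid y)$ for all $y\in\mathcal X_i$ and $s'\in\mathcal S_i$. For such a measure, $\nu_i$ is stationary under $P'$ and the policy $\rho_i(s,a)/\nu_i(s)$. Conversely, each stationary policy has a unique occupancy measure in $\Delta_i(P_i)$.

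Under a stationary profile the local chains are independent, so the law of $X^t$ converges to $\bigotimes_j\rho_j$. Hence
\[
V_i(\pi)=V_i(q_i,q_{-i}):=\langle q_i,g_i(q_{-i})\rangle,\qquad
g_i(q_{-i})(y):=\sum_{x\in\mathcal X:\,x_i=y}r_i(x)\prod_{j\ne i}\rho_j(x_j)\in[0,1],
\]
where in the inner product $g_i(q_{-i})$ is regarded as constant in the coordinate $s'$.

\begin{definition}
Fix floors $0<\delta_i<1/|\mathcal X_i|$ and let $\delta=\min_i\delta_i$. For a set $\mathcal P$ of kernels, $\Delta_{i,\delta_i}(\mathcal P)$ consists of the $q_i\in\bigcup_{P'\in\mathcal P}\Delta_i(P')$ with $\rho_i(y)\ge\delta_i$ for all $y$.
\end{definition}

The comparator sets $\Delta_{i,\delta_i}(P_i):=\Delta_{i,\delta_i}(\{P_i\})$ are taken to be nonempty, as the regret statement presupposes. Small floors cost little \citep{E22}. Indeed, let $q_i^\circ$ be the occupancy measure of the uniform policy, and put $\epsilon_\delta=\max_{i,y}\delta_i/\rho_i^\circ(y)$. This quantity is finite by irreducibility and tends to zero with $\max_i\delta_i$. For every $q_i\in\Delta_i(P_i)$ there is $q_i'\in\Delta_{i,\delta_i}(P_i)$ with
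\begin{equation}\label{eq:shrink}
V_i(q_i',q_{-i})\ge V_i(q_i,q_{-i})-\epsilon_\delta\qquad\text{for all }q_{-i}.
\end{equation}
If $\epsilon_\delta\le1$, take $q_i'=(1-\epsilon_\delta)q_i+\epsilon_\delta q_i^\circ$. Otherwise any $q_i'$ will do.

\subsection{Local Hitting Times}

The original theorem is stated in terms of $H$, the worst-case expected time for a local chain to visit all of its states under a stationary policy. We need only hitting times. Let $u_{i,z}^\sigma(s)$ be the expected number of steps that the chain $P_i^\sigma$ takes to reach $z$ from $s$, with $u_{i,z}^\sigma(z)=0$. Define
\[
\bar H:=1+\max_{i,\sigma,s,z}u_{i,z}^\sigma(s),\qquad \tau:=2\Big\lceil\frac{\log(2n)}{\kappa}\Big\rceil\ge2,
\]
where $\sigma$ ranges over the finitely many deterministic stationary policies of player $i$. Irreducibility makes $\bar H$ finite. A chain that has visited every state has visited $z$, so $\bar H\le H+1$. The number $\tau$ will serve as a mixing time of the joint chain.

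\section{The Fully Online Decentralized Learning Algorithm}\label{sec:alg}

Fix $\gamma\in(0,1)$ and let $\Lambda_t=\log\big(64n\Am\Sm^2(t+2)^2/\gamma\big)$. Let $N_i^t(y)$ count the times $k<t$ with $X_i^k=y$, and let $\bar P_i^t(s'\mid y)$ be the fraction of them that were followed by $s'$ (zero if there are none). The confidence box $\mathcal B_i^t$ is the set of kernels $P'$ with
\[
|P'(s'\mid y)-\bar P_i^t(s'\mid y)|\le\sqrt{\frac{2\Lambda_t}{\max\{N_i^t(y),1\}}}\qquad\text{for all }y,s'.
\]
Algorithm~\ref{alg} is the algorithm of \citet{E26}, with its quadratic mirror step written as a Euclidean projection.

\begin{algorithm}[ht]
\caption{One-sample occupancy mirror descent for player $i$ \citep{E26}}\label{alg}
\begin{algorithmic}[1]
\State Let $\mathcal P_i^0$ contain all kernels, and fix $\hat q_i^0\in\Delta_{i,\delta_i}(\mathcal P_i^0)$.
\For{$t=0,1,2,\dots$}
\State Draw $A_i^t\sim\pi_i^t(\cdot\mid S_i^t)$, where $\pi_i^t(a\mid s)=\hat\rho_i^t(s,a)/\hat\nu_i^t(s)$. Observe $r_i(X^t)$ and $S_i^{t+1}$.
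\State Set $\widehat R_i^t(y,s')=r_i(X^t)\one\{X_i^t=y\}/\hat\rho_i^t(y)$ for all $y,s'$.
\State If $N_i^{t+1}(X_i^t)\in\{1,2,4,\dots\}$, \emph{refresh}: $\mathcal P_i^{t+1}=\mathcal P_i^t\cap\mathcal B_i^{t+1}$. Otherwise $\mathcal P_i^{t+1}=\mathcal P_i^t$.
\State Let $\hat q_i^{t+1}$ be the projection of $\hat q_i^t+\eta_t\widehat R_i^t$ onto $\Delta_{i,\delta_i}(\mathcal P_i^{t+1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

The set $\Delta_{i,\delta_i}(\mathcal P_i^t)$ is a convex polytope, because a box constraint becomes linear in $q_i$ when multiplied by $\rho_i(y)>0$. Should it be empty, we leave the iterate unchanged. This convention only serves to define the process everywhere, and it is never invoked on the event of Lemma~\ref{lem:conf}. We always have $\pi_i^t(a\mid s)\ge\hat\rho_i^t(s,a)\ge\delta$.

\section{Finite-Time Regret Guarantee}\label{sec:finite}

Assumptions~\ref{as:indep} and~\ref{as:erg} are in force from now on, and all players follow Algorithm~\ref{alg}. The lemmas hold for any deterministic positive stepsizes.

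\subsection{Filtration and Regret Decomposition}

Let $\F_t$ be generated by $X^0,\dots,X^{t-1}$ and $S^t$. Let $q_i^t\in\Delta_i(P_i)$ be the occupancy measure of $\pi_i^t$ under the true kernel, and write $g_i^t=g_i(q_{-i}^t)$ and $\rho^t=\bigotimes_j\rho_j^t$. Like $\hat q_i^t$, these are $\F_t$-measurable.

\begin{definition}
The regret of player $i$ against $q_i'\in\Delta_{i,\delta_i}(P_i)$ is
\[
\Reg_i(T;q_i')=\sum_{t<T}\big[V_i(q_i',q_{-i}^t)-V_i(q_i^t,q_{-i}^t)\big]=\sum_{t<T}\langle q_i'-q_i^t,g_i^t\rangle .
\]
\end{definition}

For each $y\in\mathcal X_i$ we introduce a function on $\mathcal X$ and its sampling error:
\[
f_{i,y}^t(x)=r_i(x)\Big(\frac{\one\{x_i=y\}}{\hat\rho_i^t(y)}-1\Big),\qquad
Z_{i,y}^t=\langle\rho^t,f_{i,y}^t\rangle-f_{i,y}^t(X^t).
\]
Directly from the definitions,
\[
\sum_y\rho_i'(y)f_{i,y}^t(X^t)=\langle q_i'-\hat q_i^t,\widehat R_i^t\rangle,\qquad
\langle\rho^t,f_{i,y}^t\rangle=\frac{\rho_i^t(y)}{\hat\rho_i^t(y)}\,g_i^t(y)-\langle q_i^t,g_i^t\rangle .
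\]
The ratio $\rho_i^t(y)/\hat\rho_i^t(y)$ is within $\|\hat\rho_i^t-\rho_i^t\|_1/\delta$ of one. Averaging the second identity over $y\sim\rho_i'$ and using the first therefore gives
\begin{equation}\label{eq:decomp}
\langle q_i'-q_i^t,g_i^t\rangle\le
\underbrace{\langle q_i'-\hat q_i^t,\widehat R_i^t\rangle}_{\text{optimization}}
+\underbrace{\delta^{-1}\|\hat\rho_i^t-\rho_i^t\|_1}_{\text{model}}
+\underbrace{\textstyle\sum_y\rho_i'(y)Z_{i,y}^t}_{\text{sampling}} .
\end{equation}

\subsection{Main Regret Bound Analysis}

We take the three terms of \eqref{eq:decomp} in order. The first lemma records two consequences of the nonexpansiveness of projections. Let $J_t$ be the number of players who refresh at step $t$, and let $d_t=\sum_j\|\hat\rho_j^{t+1}-\hat\rho_j^t\|_\infty$.

\begin{lemma}\label{lem:proj}
For every $t$ we have $d_t\le n\Sm\eta_t/\delta+J_t$. Moreover, for $q_i'\in\Delta_{i,\delta_i}(\mathcal P_i^{t+1})$,
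\[
2\eta_t\langle q_i'-\hat q_i^t,\widehat R_i^t\rangle\le\|q_i'-\hat q_i^t\|_2^2-\|q_i'-\hat q_i^{t+1}\|_2^2+\eta_t^2\Sm/\delta^2 .
\]
\end{lemma}

The model term is small once every pair has been visited often. The only property of the algorithm used in the next lemma is that each action has conditional probability at least $\delta$.

\begin{lemma}\label{lem:visits}
For all $i$, $y\in\mathcal X_i$ and $t\ge0$, we have $\E\big[e^{-N_i^t(y)}\big]\le2e^{-\delta t/(4\bar H)}$.
\end{lemma}

Together with Hoeffding's inequality, this controls the model term from time zero on.

\begin{lemma}\label{lem:conf}
There is an event $\mathcal E$ of probability at least $1-\gamma/2$ on which, for all $i$ and $t\ge0$,
\[
P_i\in\mathcal P_i^t,\qquad
\|\hat\rho_i^t-\rho_i^t\|_1\le\varepsilon_t:=\frac{9\Sm}{\kappa}\sqrt{\frac{\bar H\Lambda_t}{\delta(t+1)}},\qquad
\|\hat q_i^t-q_i^t\|_1\le2\varepsilon_t .
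\]
\end{lemma}

For the sampling term we solve the Poisson equation of the joint chain under the current policies. The solution lives on the product state space, but we measure it only by its span, so the size of that space plays no role.

\begin{lemma}\label{lem:poisson}
Fix $i$ and $y\in\mathcal X_i$. There are $\F_t$-measurable functions $h^t:\mathcal S\to\mathbb R$ with $h^t(S^0)=0$, and $\F_{t+1}$-measurable variables $\xi^t$ with $\E[\xi^t\mid\F_t]=0$, such that
\[
Z_{i,y}^t=\xi^t+h^t(S^{t+1})-h^t(S^t)
\]
and
\[
\|h^t\|_\infty\le\frac\tau\delta,\qquad|\xi^t|\le\frac{2\tau}\delta,\qquad\|h^{t+1}-h^t\|_\infty\le\frac{4\tau^2}{\delta^2}\,d_t .
\]
\end{lemma}

For any weights $w_t$, summation by parts then gives
\begin{equation}\label{eq:abel}
\sum_{t<T}w_tZ_{i,y}^t=\sum_{t<T}w_t\xi^t+w_Th^T(S^T)+\sum_{t<T}\big(w_th^t-w_{t+1}h^{t+1}\big)(S^{t+1}).
\end{equation}
We can now prove the main result.

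\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:indep} and~\ref{as:erg} hold, let $T\ge1$ and $\gamma\in(0,1)$, and let all players run Algorithm~\ref{alg} with $\eta_t=T^{-1/2}$. With probability at least $1-\gamma$,
\[
\max_{i\in[n]}\ \max_{q_i'\in\Delta_{i,\delta_i}(P_i)}\frac1T\Reg_i(T;q_i')\le\frac{\mathfrak C}{\sqrt T},
\]
where
\[
\mathfrak C:=\frac{18\Sm\sqrt{\bar H\Lambda_T}}{\kappa\delta^{3/2}}+\frac{3\tau\sqrt{\Lambda_T}}{\delta}+\frac{13n\Sm\tau^2}{\delta^3}.
\]
\end{theorem}

\begin{proof}
We sum \eqref{eq:decomp} over $t<T$. On $\mathcal E$, every comparator lies in every set $\Delta_{i,\delta_i}(\mathcal P_i^t)$. The inequality in Lemma~\ref{lem:proj} thus telescopes, and $\|q_i'-\hat q_i^0\|_2^2\le2$ gives
\begin{equation}\label{eq:t1}
\sum_{t<T}\langle q_i'-\hat q_i^t,\widehat R_i^t\rangle\le\sqrt T+\frac{\Sm\sqrt T}{2\delta^2}\le\frac{2\Sm\sqrt T}{\delta^2}.
\end{equation}
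Also on $\mathcal E$, since $\sum_{t<T}(t+1)^{-1/2}\le2\sqrt T$,
\begin{equation}\label{eq:t2}
\frac1\delta\sum_{t<T}\|\hat\rho_i^t-\rho_i^t\|_1\le\frac{18\Sm\sqrt{\bar H\Lambda_TT}}{\kappa\delta^{3/2}}.
\end{equation}
A player has fewer than $1/\delta$ counters, and each triggers at most $1+\log_2T\le2\sqrt T$ refreshes in the first $T$ steps. By Lemma~\ref{lem:proj}, $\sum_{t<T}d_t\le3n\Sm\sqrt T/\delta$. For each $(i,y)$, the Azuma--Hoeffding inequality shows that $\sum_{t<T}\xi^t\le(2\tau/\delta)\sqrt{2T\Lambda_T}$ except with probability $e^{-\Lambda_T}$. Now apply \eqref{eq:abel} with $w_t=1$. Outside an event of probability at most $n\Sm\Am e^{-\Lambda_T}\le\gamma/2$, we get for all $(i,y)$
\begin{equation}\label{eq:t3}
\sum_{t<T}Z_{i,y}^t\le\frac{3\tau\sqrt{T\Lambda_T}}\delta+\frac\tau\delta+\frac{12n\Sm\tau^2\sqrt T}{\delta^3}.
\end{equation}
This bound is preserved by averaging over $y\sim\rho_i'$, simultaneously for all $q_i'$. Add \eqref{eq:t1}--\eqref{eq:t3}. Since $2+\tau\le\tau^2$, the right side of \eqref{eq:t1} and the term $\tau/\delta$ total at most $n\Sm\tau^2\sqrt T/\delta^3$, and the claim follows.
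\end{proof}

The finite-time theorem of \citet[Section~5]{E26} assumes $T\ge2$ and $T\ge256\Sm^3\Am H^4/\delta^4$. It bounds the same quantity, with the same probability, by $\mathfrak C_1/\sqrt T+\mathfrak C_2/T$. With $\ell=\log(nT^3/\gamma)$ and $\ell'=\log(n\Am\Sm^2T^2/\gamma)$, its constants are, up to universal and logarithmic factors,
\[
\mathfrak C_1=\frac{\Sm\sqrt{H\ell'}}{\kappa\delta^{3/2}}+\frac{n\Sm^{3/2}\Am^{1/2}\ell^2}{\kappa^2\delta^3},\qquad
\mathfrak C_2=\frac{H\ell'}{\delta^3}+\frac{H\Sm\Am}{\delta^2}+\frac{n\Sm\Am\ell}{\kappa\delta}.
\]

\begin{corollary}\label{cor:original}
For every $T\ge2$ we have $\mathfrak C\lesssim\mathfrak C_1$. Thus the original bound holds without the threshold on $T$ and with $\mathfrak C_2$ replaced by zero. On the event of Theorem~\ref{thm:regret}, the uniform distribution on $\pi^0,\dots,\pi^{T-1}$ is a $(\mathfrak C/\sqrt T+\epsilon_\delta)$-coarse correlated equilibrium: no fixed stationary deviation gains more than this amount on average.
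\end{corollary}

\begin{proof}
For $T\ge2$ we have $\ell\ge\log(8n)>2$, $\tau\le2\ell/\kappa$ and $\Lambda_T\le5\ell'\le5\Sm\Am\ell$. Substitute $\sqrt{\bar H}\le\sqrt H+1$ in $\mathfrak C$. The term containing $\sqrt H$ is at most a constant times the first term of $\mathfrak C_1$. Each of the other three is at most a constant times the second. The last assertion follows from \eqref{eq:shrink}.
\end{proof}

\section{Asymptotic Last-Iterate Convergence}\label{sec:last}

The second theorem of \citet{E26} assumes variational stability \citep{mertikopoulos} on $\mathcal D=\prod_i\Delta_{i,\delta_i}(P_i)$.

\begin{assumption}\label{as:stable}
There is $q^*\in\mathcal D$ such that $G(q):=\sum_i\langle q_i^*-q_i,g_i(q_{-i})\rangle>0$ for all $q\in\mathcal D\setminus\{q^*\}$.
\end{assumption}

We use \eqref{eq:abel} with $w_t=\eta_t$ and conclude in the manner of \citet{robbins}. Like the original proof, ours quotes the error bound of \citet{hoffman}: if $\{x:Bx\le b\}$ is nonempty, the distance from any $x$ to this set is at most $c\|(Bx-b)^+\|_\infty$, with $c$ independent of $x$.

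\begin{theorem}\label{thm:last}
Let Assumptions~\ref{as:indep}--\ref{as:stable} hold, and let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $\eta_0>0$ and $\alpha\in(1/2,1]$. With probability at least $1-\gamma$, both $\hat q^t$ and $q^t$ converge to $q^*$, and $\pi^t$ converges to the policy profile of $q^*$. That profile is a stationary $\epsilon_\delta$-NE.
\end{theorem}

\begin{proof}
A counter cannot reach $2^k$ before step $2^k-1$, so $\sum_t\eta_tJ_t\le(n\eta_0/\delta)\sum_k2^{-\alpha k}<\infty$. Since $\sum_t\eta_t^2<\infty$, Lemma~\ref{lem:proj} gives $\sum_t\eta_td_t<\infty$. In \eqref{eq:abel} with $w_t=\eta_t$, the first term is an $L^2$-bounded martingale and the second tends to zero. The third converges absolutely, because its summands are bounded by $(\eta_t-\eta_{t+1})\tau/\delta+4\tau^2\eta_td_t/\delta^2$. Hence every series $\sum_t\eta_tZ_{i,y}^t$ converges almost surely.

Work on $\mathcal E$, and let $\tilde q^t$ be the point of $\mathcal D$ nearest to $q^t$. Of the constraints defining $\mathcal D$, the point $q^t$ can violate only the floors, and by at most $\varepsilon_t$. Hoffman's bound gives $\|\tilde q^t-q^t\|_2=\mathcal O(\varepsilon_t)$. As $G$ is a polynomial, also $|G(\tilde q^t)-G(q^t)|=\mathcal O(\varepsilon_t)$. Put $W_t=\frac12\sum_i\|q_i^*-\hat q_i^t\|_2^2$. Summing \eqref{eq:decomp} over $i$ with $q_i'=q_i^*$ and using Lemma~\ref{lem:proj}, we obtain
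\[
W_{t+1}\le W_t-\eta_tG(\tilde q^t)+e_t,\qquad e_t:=\eta_t\sum_{i,y}\rho_i^*(y)Z_{i,y}^t+C(\eta_t^2+\eta_t\varepsilon_t),
\]
with $C$ independent of $t$. The series $\sum_te_t$ converges, since $\alpha>1/2$. The sequence $W_t-\sum_{k<t}e_k$ is therefore bounded below, and it decreases by at least $\eta_tG(\tilde q^t)\ge0$ at step $t$. So $W_t$ converges and $\sum_t\eta_tG(\tilde q^t)<\infty$.

Since $\sum_t\eta_t=\infty$, we have $G(\tilde q^t)\to0$ along a subsequence. Along it $\tilde q^t\to q^*$, by compactness and Assumption~\ref{as:stable}. The points $\tilde q^t$, $q^t$ and $\hat q^t$ are within $\mathcal O(\varepsilon_t)$ of one another, so the limit of $W_t$ is zero, and $\hat q^t,q^t\to q^*$. The floors make the policy a continuous function of $\hat q^t$, so the policies converge too. Finally, $G(q_i,q_{-i}^*)\ge0$ says that $q_i^*$ is a best response within $\Delta_{i,\delta_i}(P_i)$, and \eqref{eq:shrink} gives the $\epsilon_\delta$-NE property.
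\end{proof}

\section{Conclusion}\label{sec:end}

Both guarantees of \citet{E26} follow from estimates that look only one step ahead. Exploration comes from the action floor and the worst-case hitting time alone. Slow movement of the iterates is needed only for the sampling error, and there only through the total movement. Separating these two roles shortens the proof and removes the restriction on the horizon.

\appendix
\section{Omitted Proofs for Section~\ref{sec:finite}}\label{app}

\subsection{Proof of Lemma~\ref{lem:proj}}

\begin{proof}
The vector $\widehat R_i^t$ has at most $\Sm$ nonzero entries, each at most $1/\delta$, so $\|\widehat R_i^t\|_2^2\le\Sm/\delta^2$. Projection onto a closed convex set does not increase the distance to a point of that set. Hence
\[
\|\hat q_i^{t+1}-q_i'\|_2\le\|\hat q_i^t+\eta_t\widehat R_i^t-q_i'\|_2 ,
\]
and squaring gives the second claim. If player $i$ does not refresh, then either its feasible set is empty and it does not move, or we may take $q_i'=\hat q_i^t$. By the Cauchy--Schwarz inequality,
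\[
\|\hat\rho_i^{t+1}-\hat\rho_i^t\|_\infty\le\sqrt{\Sm}\,\|\hat q_i^{t+1}-\hat q_i^t\|_2\le\Sm\eta_t/\delta .
\]
A player who refreshes contributes at most one to $d_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:visits}}

\begin{proof}
Write $y=(z,b)$, $u^\sigma=u_{i,z}^\sigma$, and $u(s)=\max_\sigma u^\sigma(s)$. Then $0\le u\le\bar H-1$ and $u(z)=0$. We first show that
\begin{equation}\label{eq:bellman}
(P_iu)(s,a)\le u(s)-1\qquad\text{for all }s\ne z\text{ and all }a.
\end{equation}
Let $\sigma^*(s)$ maximize $(P_iu)(s,\cdot)$. For $s\ne z$, conditioning on the first step gives
\[
u(s)=\max_\sigma\big[1+(P_iu^\sigma)(s,\sigma(s))\big]\le1+(P_iu)(s,\sigma^*(s)).
\]
Iterating this along the chain of $\sigma^*$, which reaches $z$ almost surely, yields $u\le u^{\sigma^*}$. Hence $u=u^{\sigma^*}$, and the last inequality is an equality. By the choice of $\sigma^*$, this proves \eqref{eq:bellman}.

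Let $\lambda=\delta/(2\bar H)$ and $\phi=1+\lambda u$, so that $1\le\phi\le2$. We claim that
\[
\E\big[e^{-\one\{X_i^t=y\}}\phi(S_i^{t+1})\mid\F_t\big]\le\phi(S_i^t)-\lambda\le(1-\lambda/2)\,\phi(S_i^t).
\]
If $S_i^t\ne z$, the first inequality follows from \eqref{eq:bellman}. If $S_i^t=z$, action $b$ has probability at least $\delta$, and $e^{-1}\le1/2$. The left side is then at most
\[
(1-\delta/2)\big(1+\lambda(\bar H-1)\big)\le1-\delta/2+\lambda(\bar H-1)=1-\lambda=\phi(z)-\lambda .
\]
Multiply the claim by $e^{-N_i^t(y)}$ and take expectations. By induction, $\E[e^{-N_i^t(y)}\phi(S_i^t)]\le2(1-\lambda/2)^t$. The lemma follows because $\phi\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

\begin{proof}
By Lemma~\ref{lem:visits}, each $y\in\mathcal X_i$ is almost surely visited infinitely often. Given the history up to a visit, the next local state has law $P_i(\cdot\mid y)$, so the successors of these visits are i.i.d. Let $\mathcal E$ be the event that, for all $i,y,s'$ and $m\ge1$,
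\begin{itemize}
\item[(a)] the frequency of $s'$ among the first $m$ successors of $y$ is within $\sqrt{2\Lambda_m/m}$ of $P_i(s'\mid y)$;
\item[(b)] $N_i^m(y)+\Lambda_m\ge\delta m/(4\bar H)$.
\end{itemize}
Each instance fails with probability at most $2e^{-\Lambda_m}$, by Hoeffding's inequality for (a), and by Lemma~\ref{lem:visits} and Markov's inequality for (b). The total is at most $4n\Am\Sm^2\sum_{m\ge1}e^{-\Lambda_m}\le\gamma/2$.

Work on $\mathcal E$. Since $N_i^t(y)\le t$, $\Lambda_t$ increases, and the constraints on unvisited pairs are vacuous, (a) places $P_i$ in every box. Thus $P_i\in\mathcal P_i^t$, the feasible sets are nonempty, and $\hat q_i^t\in\Delta_i(\hat P)$ for some $\hat P\in\mathcal P_i^t$.

Fix $y$ and $s'$, and put $N=N_i^t(y)$ and $\theta=|\hat P(s'\mid y)-P_i(s'\mid y)|\le1$. If $N\ge1$, a refresh took place when the count of $y$ last reached a power of two, and that count exceeds $N/2$. Both kernels lie in the box built then, whose half-width at $y$ is at most $2\sqrt{\Lambda_t/N}$. So $\theta^2N\le16\Lambda_t$, which is also true if $N=0$. By (b) and $\Lambda_t\ge1$,
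\[
\theta^2\,\frac{\delta(t+1)}{4\bar H}\le\theta^2(N+2\Lambda_t)\le18\Lambda_t .
\]
As $\sqrt{72}<9$, summing over $s'$ gives $\|\hat P(\cdot\mid y)-P_i(\cdot\mid y)\|_1\le\kappa\varepsilon_t$ for every $y$.

With $\pi=\pi_i^t$, stationarity gives
\[
\hat\nu_i^t-\nu_i^t=\hat\nu_i^t(\hat P^\pi-P_i^\pi)+(\hat\nu_i^t-\nu_i^t)P_i^\pi .
\]
By Assumption~\ref{as:erg}, $\|\hat\nu_i^t-\nu_i^t\|_1\le\kappa\varepsilon_t+(1-\kappa)\|\hat\nu_i^t-\nu_i^t\|_1$. The two measures share the policy $\pi$, so $\|\hat\rho_i^t-\rho_i^t\|_1=\|\hat\nu_i^t-\nu_i^t\|_1\le\varepsilon_t$. Finally, $\|\hat q_i^t-q_i^t\|_1\le\|\hat\rho_i^t-\rho_i^t\|_1+\kappa\varepsilon_t\le2\varepsilon_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}

\begin{proof}
Let $\pi^t(a\mid s)=\prod_j\pi_j^t(a_j\mid s_j)$, and let $K_t=\pi^tP$ be the joint transition matrix. By Assumption~\ref{as:indep}, it is the tensor product of the local ones. Write $f^t=f_{i,y}^t$. This function takes values in $[-1,1/\delta-1]$, so $\spn(f^t)\le1/\delta$.

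\paragraph{Step 1: A span inequality.}
Let $m=\tau/2$. By Assumption~\ref{as:erg} and subadditivity, any two rows of $K_t^m$ are within total variation distance $n(1-\kappa)^m\le1/2$. Hence $\spn(K_t^mv)\le\spn(v)/2$ for every $v:\mathcal S\to\mathbb R$. Now $v=K_t^mv+\sum_{k<m}K_t^k(v-K_tv)$, and stochastic matrices do not increase spans. Therefore
\begin{equation}\label{eq:span}
\spn(v)\le\tau\spn(v-K_tv).
\end{equation}

\paragraph{Step 2: The decomposition.}
By \eqref{eq:span}, the null space of $I-K_t$ consists of the constants. Its range thus has codimension one and equals the space of functions with stationary mean zero. So there is a unique $h^t$ with $h^t(S^0)=0$ and
\begin{equation}\label{eq:poisson}
h^t-K_th^t=\pi^tf^t-\langle\rho^t,f^t\rangle .
\end{equation}
It is $\F_t$-measurable, and $\|h^t\|_\infty\le\spn(h^t)\le\tau/\delta$ by \eqref{eq:span}. Define $\xi^t=Z_{i,y}^t-h^t(S^{t+1})+h^t(S^t)$. Evaluated at $S^t$, equation \eqref{eq:poisson} says exactly that $\E[\xi^t\mid\F_t]=0$. Also $|\xi^t|\le\spn(f^t)+\spn(h^t)\le2\tau/\delta$.

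\paragraph{Step 3: Movement of the solution.}
Positive vectors $p,p'$ satisfy
\[
\Big\|\frac{p}{\|p\|_1}-\frac{p'}{\|p'\|_1}\Big\|_{\rm TV}\le\frac{\|p-p'\|_1}{\|p\|_1}\le\frac{\|p-p'\|_\infty}{\min p}.
\]
Apply this to $\hat\rho_j^t(s_j,\cdot)$ and $\hat\rho_j^{t+1}(s_j,\cdot)$ and sum over $j$. We get $\|\pi^{t+1}(\cdot\mid s)-\pi^t(\cdot\mid s)\|_{\rm TV}\le d_t/\delta$ for all $s$. The floors also give $\|f^{t+1}-f^t\|_\infty\le d_t/\delta^2$. Let $v=h^{t+1}-h^t$. Subtracting \eqref{eq:poisson} at time $t$ from the same equation at time $t+1$,
\[
v-K_{t+1}v=\pi^{t+1}(f^{t+1}-f^t)+(\pi^{t+1}-\pi^t)(f^t+Ph^t)+\text{constant}.
\]
The first two terms on the right have supremum norm at most $d_t/\delta^2$ and $(1+\tau)d_t/\delta^2$, respectively. Since $v(S^0)=0$ and $\tau\ge2$, inequality \eqref{eq:span} gives
\[
\|v\|_\infty\le\spn(v)\le2\tau(2+\tau)\,d_t/\delta^2\le4\tau^2d_t/\delta^2 .\qedhere
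\]
\end{proof}

\end{document}
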